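\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Sym}{\mathcal S}
\newcommand{\K}{\mathcal K}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ord}{\operatorname{Ord}}
\newcommand{\DT}{{\rm D}_{\rm T}}
\newcommand{\SFP}{{\rm SFP}}
\newcommand{\MPSFC}{{\rm MPSFC}}

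\begin{document}

\title{Exact first-order approximations of solution maps to degenerate polynomial ``split'' feasibility problems:\\ how many derivatives are needed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When no qualification condition holds, linearizing a parameterized ``split'' feasibility problem gives only an outer estimate of the contingent derivative of its solution map. This paper determines how many derivatives of the data an exact representation requires. The problems considered have $m$ unknowns, and their data are polynomials of degree $d$ in $n$ parameters. The two convex sets are translates of sets described by any finite number of linear inequalities, $q$ quadratic inequalities and a linear matrix inequality of size $N$. An exact representation of explicit order is proved at every point of the graph. For $m\ge n+6q+N(N+1)/2$, the logarithm of the order needed in the worst case is, up to absolute constant factors,
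\[
n\log\big(d(1+m/n)\big)+q\log(1+m/q)+N^2 .
\]
In particular, over the $N\times N$ semidefinite cone, an operator that depends affinely on one parameter may require $2^{\Omega(N^2)}$ derivatives, whereas Sturm's error bound gives $2^N$ for a fixed operator. Applications are made to exact penalization and to semidefinite programming: there are feasible $N\times N$ systems, with integer coefficients of size $O(N)$, all of whose solutions have norm $2^{2^{\Omega(N^2)}}$.
\end{abstract}

\section{Introduction}

Let $\Pb$, $\X$ and $\Y$ be finite-dimensional Euclidean spaces. For each $p\in\Pb$, let $C(p)\subseteq\X$ and $Q(p)\subseteq\Y$ be closed convex sets and let $A(p):\X\to\Y$ be a linear operator. These data define the ``split'' feasibility problem
$$
\hbox{find } x\in C(p):\quad A(p)x\in Q(p), \leqno(\SFP_p)
$$
and the solution map
\[
\Sigma(p)=C(p)\cap A(p)^{-1}(Q(p)).
\]
The object studied here is the contingent derivative $\DT\Sigma$ at points where the usual qualification conditions fail. Two examples show what is at stake.

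\begin{example}[A rank drop]\label{ex:drop}
The following family is taken from \cite[Section 3]{Uder26b}. Let $\Pb=\X=\Y=\R$, $C(p)=(-\infty,-p^2]$, $Q(p)=[p^2,+\infty)$ and $A(p)x=px$. Linearization at the origin yields the single condition $v\le0$, while
\[
\DT\Sigma(0,0)(u)=\{v:\ v\le 0,\ uv\ge u^2\}.
\]
The missing condition is supplied by the second derivatives of the data.
\end{example}

\begin{example}[Semidefinite solutions of a pencil]\label{ex:pencil}
Let $C$ be the cone of positive semidefinite $N\times N$ matrices, $Q=\{0\}$ and $A(p)=A_0+pA_1$, with $p\in\R$. Suppose that $\Sigma(p)=\{0\}$ for small $p\ne0$, so that $\DT\Sigma(0,0)(1)=\{0\}$. There may nevertheless be unit vectors $x(p)\in C$ with $A(p)x(p)=O(|p|^\beta)$. Then the derivatives of $A$ of order less than $\beta$ do not detect that nonzero solutions are absent. How large can $\beta$ be?
\end{example}

``Split'' feasibility problems go back to \cite{CenElf94}, and their stability under perturbation of all the data is investigated in \cite{HuXuYe,Uder26a}. The contingent derivative of $\Sigma$ is studied, in Banach spaces, by Uderzo \cite{Uder26b}. He proves that linearization gives an outer approximation, and he obtains inner approximations from an error bound that rests on a dual regularity condition. His exact representation requires convex graphs, a fixed surjective operator and an interiority condition. The degenerate case is left without a formula. Degenerate inclusions are commonly treated by replacing first-order regularity with a regularity condition of higher order; see \cite{Roub26} for a recent instance. For linear inequalities in one parameter, the related question of smooth selections is considered in \cite{JiaLul26}.

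In the present paper no regularity condition of any order is imposed. In exchange, the data are assumed to be polynomial in $p$, and the sets are described by linear, quadratic and linear matrix inequalities. The outer approximation of \cite{Uder26b} is the first term of a decreasing sequence $E_1\supseteq E_2\supseteq\dots\supseteq\DT\Sigma$, where $E_k$ uses $k$ derivatives of the data. The \L ojasiewicz inequality implies that $E_k=\DT\Sigma$ for some $k$. The least such $k$ will be called the \emph{order} of the family, and the problem is to find its size.

Two kinds of estimates can be drawn from the literature.
\begin{itemize}
\item Suppose that $A$ is fixed, and that $C(p)\times Q(p)$ is an affinely translated product of a polyhedral cone, $q$ second-order cones and the $N\times N$ semidefinite cone. Then the error bounds of Hoffman \cite{Hoff52}, Sturm \cite{Stur00} and Louren\c co \cite{Lour21} give order at most $2^{q+N}$, whatever the number of unknowns.
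\item If $A$ moves, the graph of $\Sigma$ need not be convex. General effective \L ojasiewicz inequalities \cite{BasMoh24,DAcKur05,KurSpo14,LiMoNgPh18} still apply, but their bounds are exponential in the total number of variables.
\end{itemize}

The main result, Theorem \ref{thm:main}, identifies the true growth. Let $\Ord$ be the largest order among families with $n$ parameters, $m$ unknowns, data of degree $d$, $q$ quadratic inequalities and a matrix inequality of size $N$. If $m\ge n+6q+N(N+1)/2$, then, up to absolute constant factors,
\begin{equation}\label{eq:intro}
\log\Ord\ \asymp\ n\log\big(d(1+m/n)\big)+q\log(1+m/q)+N^2 .
\end{equation}
For polyhedra and a fixed number of ellipsoids, with $n$ fixed, the order is therefore polynomial in $m$, not exponential. On the other hand, the estimate $2^{q+N}$ breaks down as soon as one parameter enters the operator affinely. In Example \ref{ex:pencil}, $\beta$ can be as large as $2^{\lfloor N/10\rfloor^2}$. For that example an upper bound $2^{O(N^2)}$ also follows from \cite{KurSpo14}; what is new is the matching construction. The same construction shows that the term $N^2$ in the bound of Porkolab and Khachiyan \cite{PorKha97} on the size of solutions of semidefinite systems is necessary, up to a logarithmic factor.

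The proofs build on several earlier ideas. The upper bound follows D'Acunto and Kurdyka \cite{DAcKur05} in estimating the degree of a curve of smallest gradients. This is combined with the observation, used in \cite{Barv93,GriPas05}, that the Lagrange equations of a few quadratic functions are linear in the unknowns. The lower bounds use the self-dual embedding of conic programs \cite{LuStZh00}, and the idea of Tarasov and Vyalyi \cite{TarVya08} of evaluating arithmetic circuits by semidefinite programs. The main additional step is to carry out $s^2$ successive squarings with a single matrix inequality of size $O(s)$. The arrangement of the entries comes from Strassen's degeneration of matrix multiplication to independent scalar products \cite{Stra87}.

Section \ref{sec:2} fixes the setting and proves a gradient inequality. Section \ref{sec:3} contains the exact representation, the families of high order and the proof of \eqref{eq:intro}. Section \ref{sec:4} presents the applications to optimization.

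\section{Preliminaries}\label{sec:2}

\subsection{Basic notations and standing assumptions}

All norms are Euclidean and are denoted by $|\cdot|$. The space $\Sym^N$ of real symmetric $N\times N$ matrices carries the trace inner product, and $\Sym^N_+$ is its positive semidefinite cone. The notation $M\succeq0$ means $M\in\Sym^N_+$. For a number or a symmetric matrix, $M=M_+-M_-$ is the decomposition into positive and negative parts.

A family $(\SFP_p)$ is said to have \emph{format} $(n,m,d,q,N)$, where $n,m,d\ge1$ and $q,N\ge0$ are integers, if:
\begin{itemize}
\item[$(a_1)$] $\dim\Pb\le n$ and $\dim\X\le m$;
\item[$(a_2)$] $C(p)=C_0+b_C(p)$ and $Q(p)=Q_0+b_Q(p)$, where $C_0$ and $Q_0$ are nonempty, closed and convex, and $A$, $b_C$, $b_Q$ are polynomial in $p$ of degree at most $d$;
\item[$(a_3)$] $C_0\times Q_0$ is the solution set of finitely many affine inequalities, at most $q$ polynomial inequalities of degree two, and one linear matrix inequality of size at most $N$ (none if $N=0$).
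\end{itemize}
An ellipsoid or a second-order cone of any dimension contributes one unit to $q$. Neither $\dim\Y$ nor the number of affine inequalities is restricted.

The following integers are associated with a format:
\begin{equation}\label{eq:rho}
\kappa=\frac{N(N+1)}2,\qquad a=2n+2q+3,\qquad
\rho=(16d)^n\,12^a\,64^\kappa\,\frac{(n+a+m+3\kappa)!}{n!\,a!\,(m+3\kappa)!}.
\end{equation}
The number $\rho$ is nondecreasing in each entry of the format. When proving upper bounds, one may therefore take $\Pb=\R^n$, $\X=\R^m$, exactly $q$ quadratic inequalities and a matrix inequality of size exactly $N$.

Three classical facts will be used; see \cite{BoCoRo98,Loja65}.
\begin{itemize}
\item A polynomial has finitely many critical values on a smooth real algebraic manifold.
\item A positive semialgebraic function on $(0,\tau_0)$ is asymptotic to $c\tau^\alpha$ as $\tau\downarrow0$, with $c>0$ and $\alpha$ rational.
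\item Near a zero of a real polynomial $f$, one has $|\nabla f|\ge c|f|^\theta$ for some $c>0$ and $\theta\in(0,1)$.
\end{itemize}

\subsection{Graphical derivatives and outer approximations}

Let $(\bar p,\bar x)\in\gph\Sigma$. By definition, $v\in\DT\Sigma(\bar p,\bar x)(u)$ if there are $t_i\downarrow0$ and $(u_i,v_i)\to(u,v)$ such that $\bar x+t_iv_i\in\Sigma(\bar p+t_iu_i)$. As in \cite{Uder26b}, infeasibility is measured by the residual
\[
\nu(p,x)=\dist(x;C(p))+\dist(A(p)x;Q(p)).
\]
For an integer $k\ge1$, set
\begin{equation}\label{eq:Ek}
E_k(u)=\Big\{v\in\X:\ \liminf_{t\downarrow0,\ (u',v')\to(u,v)}
\frac{\nu(\bar p+tu',\bar x+tv')}{t^k}=0\Big\}.
\end{equation}
The lower limit is the directional derivative of order $k$ used in \cite{Stud86}.

\begin{lemma}\label{lem:Ek}
\begin{itemize}
\item[(i)] $\DT\Sigma(\bar p,\bar x)(u)\subseteq E_{k+1}(u)\subseteq E_k(u)$ for all $u$ and $k$.
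\item[(ii)] $E_k$ depends only on $C_0$, $Q_0$, $\bar x$ and the derivatives of $A$, $b_C$, $b_Q$ at $\bar p$ of order at most $k$.
\item[(iii)] $E_1$ is the outer approximation of \cite{Uder26b}, that is,
\[
E_1(u)=\big\{v\in\DT C(\bar p,\bar x)(u):\ A(\bar p)v+(\nabla A(\bar p)u)\bar x\in
\DT Q(\bar p,A(\bar p)\bar x)(u)\big\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Assertion (i) holds because $\nu$ vanishes on $\gph\Sigma$. Replacing the data by their Taylor polynomials of degree $k$ changes the numerator in \eqref{eq:Ek} by $O(t^{k+1})$, which gives (ii).

For (iii), let $\Omega$ be closed and convex, with tangent cone ${\rm T}(\Omega;y)$ at $y\in\Omega$. Then $t^{-1}\dist(y+tw';\Omega)\to\dist(w;{\rm T}(\Omega;y))$ as $t\downarrow0$ and $w'\to w$. Apply this to $C_0$ and $Q_0$, and use the identity
\[
\DT C(\bar p,\bar x)(u)=\nabla b_C(\bar p)u+{\rm T}(C_0;\bar x-b_C(\bar p))
\]
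together with its analogue for $Q$.
\end{proof}

\begin{definition}
The \emph{order} of the family at $(\bar p,\bar x)$ is the least $k$ such that $E_k(u)=\DT\Sigma(\bar p,\bar x)(u)$ for every $u\in\Pb$. The supremum of the orders, over all families of a given format and all points of their graphs, is denoted by $\Ord(n,m,d,q,N)$.
\end{definition}

The family in Example \ref{ex:drop} has order $2$ at the origin.

\subsection{A B\'ezout inequality}

The next lemma is a form of the refined B\'ezout theorem \cite[Chapter 12]{Fult98}. A proof is included, since components of positive dimension have to be counted.

\begin{lemma}\label{lem:bez}
Let $P_1,\dots,P_T$ be polynomials on $\mathbb C^{e_1}\times\mathbb C^{e_2}\times\mathbb C^{e_3}$, where $T=e_1+e_2+e_3$. Suppose that $P_i$ has degree at most $\delta_{ij}$ in the $j$-th group of variables, with every $\delta_{ij}\ge1$. Then the number of irreducible components of their common zero set is at most the coefficient of $y_1^{e_1}y_2^{e_2}y_3^{e_3}$ in
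\[
\prod_{i=1}^T(\delta_{i1}y_1+\delta_{i2}y_2+\delta_{i3}y_3).
\]
\end{lemma}

\begin{proof}
Homogenize $P_i$ to multidegree $(\delta_{i1},\delta_{i2},\delta_{i3})$ on the product of the three projective spaces. Let $L_i$ be the corresponding divisor class, and let $H$ be the class of multidegree $(1,1,1)$. Let $V_i$ be the common zero set of the first $i$ forms. Its components have dimension at least $T-i$. For an irreducible variety $Z$ with $\dim Z\ge T-i$, define
\[
w_i(Z)=Z\cdot L_{i+1}\cdots L_T\cdot H^{\dim Z-(T-i)}.
\]
The multidegrees of $Z$ are nonnegative. Hence this number is nonnegative, and it does not increase when a factor $L_j$ is replaced by $H$.

Let $Z$ be a component of $V_i$, with $i<T$. If the next form vanishes on $Z$, then $w_{i+1}(Z)\le w_i(Z)$. Otherwise it cuts $Z$ in varieties of dimension $\dim Z-1$, whose weights $w_{i+1}$ add up to at most $w_i(Z)$. Every component of $V_{i+1}$ arises in one of these two ways. So the sum of $w_i$ over the components of $V_i$ does not increase with $i$.

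For $i=0$ this sum is the stated coefficient. For $i=T$ each term is a degree in the Segre embedding, and is at least $1$. Finally, the closures of distinct affine components are distinct components of $V_T$.
\end{proof}

\subsection{A gradient inequality}

\begin{lemma}\label{lem:grad}
Let $\varphi\ge0$ and $h_1,\dots,h_q$ be real polynomials in $(p,x)\in\R^n\times\R^m$, of degree at most $2d$ in $p$ and at most $2$ in $x$. Let $M(p,x)\in\Sym^N$ be polynomial of degree at most $d$ in $p$ and affine in $x$. For $w=(p,x,R)\in\R^n\times\R^m\times\Sym^N$, put
\[
f(w)=\varphi(p,x)+\sum_{j=1}^q h_j(p,x)^2+|M(p,x)-R^2|^2 .
\]
If $f(\bar w)=0$, then there is $c>0$ such that $|\nabla f|\ge c\,f^{1-1/(2\rho)}$ near $\bar w$, with $\rho$ as in \eqref{eq:rho}.
\end{lemma}

\begin{proof}
One may assume that $f\not\equiv0$. Then $f$ takes every small value $\tau>0$ on the closed unit ball centered at $\bar w$, and
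\[
\gamma(\tau)=\min\{|\nabla f(w)|^2:\ |w-\bar w|\le1,\ f(w)=\tau\}
\]
is a semialgebraic function. The classical gradient inequality, applied on a finite cover of the zeros of $f$ in the ball, gives $\gamma(\tau)\ge c\tau^{2\theta}$ for small $\tau$, with $\theta<1$. Thus
\begin{equation}\label{eq:alpha}
\gamma(\tau)\sim c_0\tau^\alpha,\qquad c_0>0,\quad \alpha<2 .
\end{equation}
It suffices to show that $\alpha\le2-1/\rho$.

\smallskip\noindent\emph{Step 1: Lagrange equations.}
Introduce variables $z\in\R$, $\sigma\in\R^q$, $g\in\R^n$ and $\Delta\in\Sym^N$. Write $h=(h_1,\dots,h_q)$ and
\[
\Psi=\varphi+2\langle\sigma,h\rangle+2\langle\Delta,M\rangle .
\]
Let $\mathcal M$ be the common real zero set of
\[
F_0=z^2+|w-\bar w|^2-1,\quad F_1=\sigma-h,\quad F_2=g-\nabla_p\Psi,\quad F_3=\Delta-M+R^2 .
\]
These equations present $\mathcal M$ as a graph over a sphere. So $\mathcal M$ is compact, and the gradients of the equations are independent on it. On $\mathcal M$, the polynomials
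\[
\tilde f=\varphi+|\sigma|^2+|\Delta|^2,\qquad
\Gamma=|g|^2+|\nabla_x\Psi|^2+4|R\Delta+\Delta R|^2
\]
equal $f(w)$ and $|\nabla f(w)|^2$, respectively. Hence $\gamma(\tau)$ is the minimum of $\Gamma$ on $\mathcal M\cap\{\tilde f=\tau\}$. Form the Lagrangian
\[
\mathcal L=\Gamma-\lambda\tilde f-\mu_0F_0-\langle\mu_1,F_1\rangle-\langle\mu_2,F_2\rangle-\langle\Xi,F_3\rangle .
\]
Regard it as a polynomial in complex variables. Let $V$ be the complex algebraic set on which all its partial derivatives vanish, except possibly the one with respect to $\lambda$. Let $\pi=(\tilde f,\Gamma):V\to\mathbb C^2$. Every small $\tau>0$ is a regular value of $\tilde f$ on $\mathcal M$, so Lagrange's rule gives
\[
(\tau,\gamma(\tau))\in\pi(V).
\]

\smallskip\noindent\emph{Step 2: the image is contained in a curve.}
On the smooth part of any irreducible component of $V$, the $F_i$ vanish, and therefore $d\Gamma=\lambda\,d\tilde f$. Thus $\pi$ has rank at most one there. The Zariski closure of $\pi(V)$ is then the union of a plane curve $\mathcal C$ and a finite set. Since $\pi(V)$ is constructible, it contains all but finitely many points of $\mathcal C$.

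Consequently, a generic line meets $\pi(V)$ in exactly $\deg\mathcal C$ points. The map $\pi$ is constant on each irreducible component of the preimage of this line. So that preimage has at least $\deg\mathcal C$ components.

\smallskip\noindent\emph{Step 3: the degree of the curve.}
Divide the variables into the groups
\[
p;\qquad (z,\sigma,g,\lambda,\mu_0,\mu_1,\mu_2);\qquad (x,R,\Delta,\Xi).
\]
Their sizes are $n$, $a$ and $m+3\kappa$. The polynomials $\mathcal L$, $\tilde f$ and $\Gamma$ have multidegree at most $(4d,3,4)$. Moreover, $\Psi$ has degree at most $2$ in $(x,\Delta)$, and $\nabla_x\Psi$ is affine in $(x,\Delta)$. It follows that every monomial of $\mathcal L$ containing a coordinate of $x$ has degree at most $2$ in the third group.

The $m$ equations $\nabla_x\mathcal L=0$ therefore have multidegree at most $(4d,3,1)$. The preimage of the line is defined by these and by $n+a+3\kappa$ further equations, including that of the line. By Lemma \ref{lem:bez}, $\deg\mathcal C$ is at most the coefficient of $y_1^ny_2^ay_3^{m+3\kappa}$ in
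\[
(4dy_1+3y_2+y_3)^m\,(4dy_1+3y_2+4y_3)^{n+a+3\kappa}.
\]
Each term of the expansion that contributes to this coefficient is at most $(4d)^n3^a4^{n+a+3\kappa}$. The number of such terms is the multinomial coefficient in \eqref{eq:rho}. Hence $\deg\mathcal C\le\rho$.

\smallskip\noindent\emph{Step 4: conclusion.}
A nonzero polynomial of degree at most $\rho$ vanishes at $(\tau,\gamma(\tau))$ for all small $\tau>0$. By \eqref{eq:alpha}, two of its monomials must have the same order in $\tau$. So $i+\alpha j=i'+\alpha j'$ for some integers with $0<|j-j'|\le\rho$. The positive rational number $2-\alpha$ thus has denominator at most $\rho$, and $2-\alpha\ge1/\rho$.
\end{proof}

\section{First-order approximations of the solution map}\label{sec:3}

\subsection{An exact representation without qualification conditions}

\begin{theorem}[Error bound and exact representation of $\DT\Sigma$]\label{thm:exact}
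Let $(\SFP_p)$ have format $(n,m,d,q,N)$, let $\rho$ be given by \eqref{eq:rho}, and let $(\bar p,\bar x)\in\gph\Sigma$. Then there is $c>0$ such that
\begin{equation}\label{eq:erbo}
\dist((p,x);\gph\Sigma)\le c\,\nu(p,x)^{1/\rho}
\end{equation}
for all $(p,x)$ near $(\bar p,\bar x)$. Moreover,
\begin{equation}\label{eq:exact}
\DT\Sigma(\bar p,\bar x)(u)=E_\rho(u),\qquad\forall u\in\Pb .
\end{equation}
\end{theorem}

\begin{proof}
Substitute the point $(x-b_C(p),A(p)x-b_Q(p))$ into the description of $C_0\times Q_0$. This describes $\gph\Sigma$ by a system
\[
\ell_i(p,x)\le0\quad(i\in I),\qquad h_j(p,x)\le0\quad(1\le j\le q),\qquad M(p,x)\succeq0 .
\]
Here $I$ is finite, the $\ell_i$ are affine in $x$ and of degree at most $d$ in $p$, and $h_j$, $M$ are as in Lemma \ref{lem:grad}. For $w=(p,x,R)$, define the $C^1$ function
\[
f(w)=\sum_i(\ell_i)_+^2+\sum_j(h_j)_+^2+|M-R^2|^2 .
\]
Its zeros project into $\gph\Sigma$. The map $w(p,x)=(p,x,(M(p,x)_+)^{1/2})$ is continuous, and $f$ vanishes at $\bar w=w(\bar p,\bar x)$.

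The quantities $(\ell_i)_+$, $(h_j)_+$ and $|M_-|$ are locally Lipschitz functions of the substituted point, and they vanish on $C_0\times Q_0$. Hence
\begin{equation}\label{eq:fnu}
f(w(p,x))\le c_1\nu(p,x)^2\qquad\hbox{near }(\bar p,\bar x).
\end{equation}

At a point $w$ near $\bar w$, only inequalities that are active at $(\bar p,\bar x)$ can be violated. Keep the violated $\ell_i$ and $h_j$, replace the others by zero, and omit the positive parts. The result is a polynomial of the form considered in Lemma \ref{lem:grad}. It vanishes at $\bar w$, and it has the same value and gradient as $f$ at $w$. Only finitely many such polynomials occur. Therefore $G=f^{1/(2\rho)}$ satisfies $|\nabla G|\ge2\epsilon$, for some $\epsilon>0$, at all points near $\bar w$ where $f>0$.

Given $w$ close to $\bar w$, let $w'$ minimize the continuous coercive function $G+\epsilon|\cdot-w|$. Then $|w'-w|\le G(w)/\epsilon$, so $w'$ is also close to $\bar w$. If $f(w')>0$, minimality would give $|\nabla G(w')|\le\epsilon$, which is impossible. Thus $f(w')=0$. Taking $w=w(p,x)$ and using \eqref{eq:fnu}, one obtains \eqref{eq:erbo}.

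Now let $v\in E_\rho(u)$. There are $t_i\downarrow0$ and $(u_i,v_i)\to(u,v)$ with $\nu(\bar p+t_iu_i,\bar x+t_iv_i)=o(t_i^\rho)$. By \eqref{eq:erbo}, these points lie within $o(t_i)$ of $\gph\Sigma$, so $v\in\DT\Sigma(\bar p,\bar x)(u)$. The reverse inclusion is Lemma \ref{lem:Ek}(i).
\end{proof}

For fixed $n$, $q$ and $N$, the order $\rho$ is polynomial in $m$ and $d$. This covers families in which each of the two sets is a polyhedron or a ball.

\subsection{Families of high order}

In the polyhedral case a familiar chain of monomial equations suffices.

\begin{example}[Linear equations]\label{ex:lin}
Let $m\ge n$, $\mu=\lfloor m/n\rfloor$ and $\beta=d(\mu+1)$. Take unknowns $x_{i,j}$, with $1\le i\le n$ and $1\le j\le\mu$, subject to
\[
x_{i,1}=p_i^d,\qquad x_{i,j+1}=p_i^dx_{i,j}\quad(j<\mu),\qquad p_i^dx_{i,\mu}=p_{i+1},
\]
where $p_{n+1}$ stands for $0$. This family has format $(n,m,d,0,0)$, with $C_0=\X$ and $Q_0=\{0\}$. The equations imply $p_{i+1}=p_i^\beta$, so $\gph\Sigma=\{(0,0)\}$.

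Put $p_1=t$ and solve all the equations except the last one. This gives a polynomial arc through the origin, with nonzero velocity and residual $|t|^{\beta^n}$. Hence $E_k\ne\DT\Sigma(0,0)$ for $k<\beta^n$, and the order is at least $\beta^n$.
\end{example}

The other two constructions use a single parameter. They encode a nonconvex recursion in the solution of a convex program, and then turn optimality into feasibility.

Let $\K$ be a self-dual closed convex cone in a Euclidean space, let $L$ be a subspace, and let $c$, $Z_0$, $Z_1$ be vectors with $Z_0\in\inte\K$. Consider the programs
$$
\min\ \langle c,Z\rangle\quad\hbox{subject to}\quad Z\in\K\cap(Z_0+tZ_1+L). \leqno({\rm P}_t)
$$
For $(\zeta,Z,\Lambda)\in\R_+\times\K\times\K$, consider the linear system
\begin{equation}\label{eq:pd}
Z-\zeta(Z_0+tZ_1)\in L,\qquad \Lambda-\zeta c\in L^\perp,\qquad
\langle c,Z\rangle+\langle\Lambda-\zeta c,Z_0+tZ_1\rangle=0 .
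\end{equation}
If $\zeta=1$ and the first two relations hold, the left-hand side of the third equals $\langle\Lambda,Z\rangle$. So \eqref{eq:pd} with $\zeta=1$ is the Karush--Kuhn--Tucker system of $({\rm P}_t)$. When $Z_0+tZ_1\in\inte\K$, Slater's condition holds, and therefore
\begin{equation}\label{eq:kkt}
Z\hbox{ solves }({\rm P}_t)\iff (1,Z,\Lambda)\hbox{ solves \eqref{eq:pd} for some }\Lambda\in\K .
\end{equation}

\begin{lemma}[Embedding]\label{lem:emb}
Suppose that, for small $|t|$, the program $({\rm P}_t)$ has a unique solution $Z(t)$, which stays bounded as $t\to0$. Let $\psi$ be a linear functional such that $\omega(t)=\psi(Z(t))$ is analytic, with a zero of finite order $\beta\ge1$ at $t=0$. Consider the family with unknown $x=(\zeta,Z,\Lambda)$ in $C=\R_+\times\K\times\K$, subject to \eqref{eq:pd} with $t=p$ and to $\psi(Z)=0$. It has the form
\[
x\in C,\qquad (A_0+pA_1)x=0,
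\]
and it has the following properties:
\begin{itemize}
\item[(i)] $\Sigma(p)=\{0\}$ for small $p\ne0$, and hence $\DT\Sigma(0,0)(1)=\{0\}$;
\item[(ii)] there are $x(p)\in C$, bounded as $p\to0$ and with $\zeta=1$, such that $|A(p)x(p)|=|\omega(p)|$; the order at $(0,0)$ exceeds $\beta$;
\item[(iii)] an analytic perturbation of $A$ of size $O(|p|^\beta)$ changes $\DT\Sigma(0,0)$.
\end{itemize}
\end{lemma}

\begin{proof}
The stated form is obtained by writing membership in $L$ and $L^\perp$ by means of orthogonal projections.

(i) Let $p\ne0$ be small and $(\zeta,Z,\Lambda)\in\Sigma(p)$. If $\zeta>0$, then \eqref{eq:kkt} gives $Z=\zeta Z(p)$, whence $\psi(Z)=\zeta\omega(p)\ne0$. So $\zeta=0$, and
\[
Z\in\K\cap L,\qquad \langle c,Z\rangle+\langle\Lambda,Z_0+pZ_1\rangle=0 .
\]
Since $Z(p)+Z$ is feasible for $({\rm P}_p)$, the first term is positive unless $Z=0$. Since $Z_0+pZ_1\in\inte\K$, the second is positive unless $\Lambda=0$. Thus $Z=\Lambda=0$.

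(ii) Choose $\Lambda(p)$ as in \eqref{eq:kkt}. The numbers
\[
\langle\Lambda(p),Z_0+pZ_1\rangle=\langle c,Z_0+pZ_1-Z(p)\rangle
\]
are bounded, and $Z_0\in\inte\K$. Hence $\Lambda(p)$ is bounded. The point $x(p)=(1,Z(p),\Lambda(p))$ satisfies every equation except $\psi(Z)=0$, so $|A(p)x(p)|=|\omega(p)|$. In particular, $\nu(t,tx(t))=O(t^{\beta+1})$ as $t\downarrow0$. Any cluster point $v$ of $x(t)$ is then a nonzero element of $E_\beta(1)$. By (i) and Lemma \ref{lem:Ek}(i), the order exceeds $\beta$.

(iii) Replace the equation $\psi(Z)=0$ by $\psi(Z)-\omega(p)\zeta=0$. Now $tx(t)$ is an exact solution for $p=t>0$, so $v$ belongs to the new derivative in the direction $1$.
\end{proof}

By (iii), the obstruction is not tied to the particular approximations $E_k$. No formula that uses only the derivatives of order less than $\beta$ is correct for both the family and its perturbation.

\begin{proposition}[Second-order cones]\label{pro:soc}
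For all integers $r\ge2$ and $s\ge1$, there is a family of format
\[
(1,\ 1+8s(r+3),\ 1,\ 8s,\ 0)
\]
that has properties (i)--(iii) of Lemma \ref{lem:emb} with $\beta=r^s$. Its set $C$ is the product of $\R_+$ and $8s$ second-order cones.
\end{proposition}

\begin{proof}
Decompose into partial fractions
\[
\chi(\theta)=\frac{\theta^r}{\prod_{i=1}^{r+1}(i+1+\theta)}=\sum_{i=1}^{r+1}\frac{\alpha_i}{i+1+\theta}.
\]
Then $\chi=\phi_+-\phi_-$, where the functions $\phi_\pm(\theta)=\sum_i(\alpha_i)_\pm/(i+1+\theta)$ are convex on $[-1,+\infty)$. Consider the convex program
\begin{equation}\label{eq:socp}
\min\ \sum_{j=1}^s\sum_\pm\big(y_j^\pm-\phi_\pm'(0)\theta_j\big)
\end{equation}
subject to
\[
\theta_j\ge-1,\quad y_j^\pm\ge\phi_\pm(\theta_j)\quad(j\le s),\qquad
\theta_1=t,\qquad \theta_{j+1}=y_j^+-y_j^-\quad(j<s).
\]

Introduce the slacks $S_j^\pm=y_j^\pm-\phi_\pm(\theta_j)\ge0$. Then $\theta_{j+1}=\chi(\theta_j)+S_j^+-S_j^-$. So the $\theta_j$ are analytic functions of $(t,S)$ near the origin, and they vanish at the origin. The objective equals
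\[
\sum_{j,\pm}S_j^\pm+\sum_{j,\pm}\big(\phi_\pm(\theta_j)-\phi'_\pm(0)\theta_j\big).
\]
Its partial derivative in each $S_j^\pm$ equals $1$ at $(t,S)=(0,0)$. For small $|t|$, the choice $S=0$ is therefore a strict local minimizer. By convexity it is the unique solution. At this solution,
\[
\omega(t):=y_s^+-y_s^-=(\chi\circ\dots\circ\chi)(t)\qquad(s\hbox{ factors}),
\]
which has a zero of order $r^s$.

It remains to put \eqref{eq:socp} in the form $({\rm P}_t)$. Let
\[
\mathcal R=\{(y,y',\xi)\in\R_+^2\times\R^{r+1}:\ |\xi|^2\le2yy'\}
\]
be the rotated second-order cone, which is self-dual. For $\theta>-1$ and $b\in\R$,
\[
\min_{\xi\in\R}\Big(\frac{\xi^2}{i}+\frac{(b-\xi)^2}{1+\theta}\Big)=\frac{b^2}{i+1+\theta}.
\]
Hence the conditions $\theta\ge-1$ and $y\ge\phi_\pm(\theta)$ hold if and only if there are $\xi$, $y'$, $y''$ with $y'+y''=y$ and
\[
\Big(y',\ \tfrac12,\ \big(\xi_i/\sqrt i\big)_i\Big)\in\mathcal R,\qquad
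\Big(y'',\ \tfrac{1+\theta}2,\ \big(\sqrt{(\alpha_i)_\pm}-\xi_i\big)_i\Big)\in\mathcal R .
\]
(For $\theta=-1$ this is checked directly.) If $\theta>-1$ and $y=\phi_\pm(\theta)$, these auxiliary variables are unique and continuous in $\theta$.

Let $Z\in\K=\mathcal R^{4s}$ collect these vectors, for all $j$ and both signs. The remaining constraints say that $Z\in Z_0+tZ_1+L$, for a fixed subspace $L$. One obtains $Z_0\in\inte\K$ by taking all $\theta_j$ and $\xi$ equal to zero, and all $y'$, $y''$ equal to one large number. The objective is linear in $Z$ up to a constant, and $\psi(Z)=y_s^+-y_s^-$ is linear. Thus Lemma \ref{lem:emb} applies.
\end{proof}

The usual way to square a number in a semidefinite program is to spend a $2\times2$ block on it. The next construction obtains one squaring for each of a fixed proportion of the \emph{entries} of the matrix.

\begin{theorem}[The semidefinite cone]\label{thm:sdp}
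For every integer $s\ge1$, there is a family
\[
x\in\Sym_+^{10s-3},\qquad (A_0+pA_1)x=0\qquad(p\in\R)
\]
that has properties (i)--(iii) of Lemma \ref{lem:emb} with $\beta=2^{s^2}$. In particular, its order at the origin exceeds $2^{s^2}$.
\end{theorem}

\begin{proof}
\emph{Step 1: $s^2$ squares in one matrix product.}
Index the coordinates of $\theta\in\R^{s^2}$ in two ways:
\[
\theta_{j,h}=\theta_r,\qquad r=(h-1)s+j,\qquad 1\le j,h\le s .
\]
Set $\theta_{j,h}=0$ for all other pairs $(j,h)$. Define two $(2s-1)\times s$ matrices, with column index $1\le l\le s$, by
\[
U(\theta)_{i,l}=\theta_{l,\,l-i}\quad(1-s\le i\le s-1),\qquad
V(\theta)_{i,l}=\theta_{l,\,i-l}\quad(2\le i\le 2s).
\]
Each coordinate of $\theta$ occurs exactly once in each of them, so $|U(\theta)|=|V(\theta)|=|\theta|$. For $r$ corresponding to $(j,h)$, put
\begin{equation}\label{eq:B}
B_r(\theta)=\big(U(\theta)V(\theta)^\top\big)_{j-h,\,j+h}
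=\theta_r^2+\sum_{k\ne0}\theta_{j+k,\,h+k}\,\theta_{j+k,\,h-k}.
\end{equation}
Every term of the last sum has a factor whose second index is $h+|k|>h$. That factor is either zero or a coordinate $\theta_{r'}$ with $r'>r$. Consequently,
\begin{equation}\label{eq:tri}
\hbox{if }\theta_i=0\hbox{ for all }i>r,\hbox{ then }B_r(\theta)=\theta_r^2\hbox{ and }B_i(\theta)=0\hbox{ for all }i>r .
\end{equation}
The $B_r$ are distinct entries of $UV^\top$. So the map $B=(B_1,\dots,B_{s^2})$ satisfies
\begin{equation}\label{eq:lip}
|B(\theta)-B(\theta')|\le(|\theta|+|\theta'|)\,|\theta-\theta'| .
\end{equation}

\smallskip\noindent\emph{Step 2: feeding each square into the next.}
Let $J(y_1,\dots,y_{s^2})=(0,y_1,\dots,y_{s^2-1})$, let $e_1$ be the first coordinate vector, and let $|t|\le1/16$. By \eqref{eq:lip}, the map $\theta\mapsto te_1+JB(\theta)$ sends the ball $|\theta|\le1/8$ into itself, with Lipschitz constant $1/4$. Its fixed point $\theta(t)$ satisfies
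\[
|\theta(t)|\le\tfrac87|t|\le\tfrac1{14},
\]
and it is analytic in $t$ by the implicit function theorem. Put $\omega(t)=B_{s^2}(\theta(t))=\theta_{s^2}(t)^2$.

Write $\theta=\theta(t)$ and fix $r<s^2$. Split $\theta=\theta'+\theta''$, where $\theta'$ retains the first $r$ coordinates. The components of $B(\theta)$ with indices $r,\dots,s^2-1$ are $\theta_{r+1},\dots,\theta_{s^2}$. By \eqref{eq:tri}, the same components of $B(\theta')$ are $\theta_r^2,0,\dots,0$. Thus \eqref{eq:lip} gives
\[
|\theta''-\theta_r^2e_{r+1}|\le\tfrac17|\theta''| .
\]
It follows that $|\theta''|\le\frac76\theta_r^2$, and then that $|\theta_{r+1}-\theta_r^2|\le\frac16\theta_r^2$. In particular, $\frac12\theta_r^2\le\theta_{r+1}\le2\theta_r^2$. Since $\theta_1=t$, induction yields
\begin{equation}\label{eq:omega}
2\,(|t|/2)^{2^{s^2}}\le\omega(t)\le\tfrac12\,(2|t|)^{2^{s^2}},\qquad |t|\le\tfrac1{16}.
\end{equation}
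So $\omega$ has a zero of order exactly $2^{s^2}$.

\smallskip\noindent\emph{Step 3: a convex program that selects the fixed point.}
Let $W(\theta)$ be the $(4s-2)\times s$ matrix obtained by placing $U(\theta)$ above $V(\theta)$. For $Y\in\Sym^{4s-2}$, let $\Pi(Y)\in\R^{s^2}$ list the entries of the upper right block of $Y$ in the positions used in \eqref{eq:B}. Then
\[
\Pi\big(W(\theta)W(\theta)^\top\big)=B(\theta),\qquad \Pi(I)=0,\qquad |\Pi(Y)|\le|Y| .
\]
Consider the semidefinite program
\begin{equation}\label{eq:sdp}
\min\ \tr Y\quad\hbox{subject to}\quad
Z=\begin{pmatrix}I_s&W(\theta)^\top\\ W(\theta)&Y\end{pmatrix}\succeq0,\qquad
\theta=te_1+J\Pi(Y).
\end{equation}
The pair $\theta(t)$, $Y(t)=W(\theta(t))W(\theta(t))^\top$ is feasible.

Let $(\theta,Y)$ be any feasible pair with $|\theta|\le1/8$. The Schur complement $S=Y-W(\theta)W(\theta)^\top$ is positive semidefinite, so $|S|\le\tr S$. From $\theta=te_1+JB(\theta)+J\Pi(S)$ and \eqref{eq:lip}, one obtains
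\[
|\theta-\theta(t)|\le\tfrac43\tr S .
\]
Since $\tr Y=2|\theta|^2+\tr S$, it follows that
\[
\tr Y-\tr Y(t)\ge\tr S-4|\theta(t)|\,|\theta-\theta(t)|\ge\tfrac{13}{21}\tr S .
\]
If $S=0$, the pair is $(\theta(t),Y(t))$. Because $|\theta(t)|<1/8$, this pair is a strict local minimizer. By convexity it is the unique solution of \eqref{eq:sdp}, for every $|t|\le1/16$.

\smallskip\noindent\emph{Step 4: the embedding.}
Program \eqref{eq:sdp} is $({\rm P}_t)$ with $\K=\Sym_+^{5s-2}$, $c=\diag(0,I_{4s-2})$, $Z_0=I$, and
\[
Z_1=\begin{pmatrix}0&W(e_1)^\top\\ W(e_1)&0\end{pmatrix},\qquad
L=\left\{\begin{pmatrix}0&W(J\Pi(Y))^\top\\ W(J\Pi(Y))&Y\end{pmatrix}:\ Y\in\Sym^{4s-2}\right\}.
\]
Note that $Z_0+tZ_1$ is positive definite for $|t|\le1/16$. Let $\psi(Z)$ be the last component of $\Pi(Y)$, so that $\psi(Z(t))=\omega(t)$. Lemma \ref{lem:emb} now applies. Finally, identify $(\zeta,Z,\Lambda)$ with $\diag(\zeta,Z,\Lambda)\in\Sym^{10s-3}$, and add linear equations that set the off-diagonal blocks to zero. Properties (i)--(iii) are unaffected.
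\end{proof}

The construction also limits the H\"older continuity that can be expected of $\Sigma$.

\begin{corollary}[H\"older exponent of a continuous solution map]
For every $s\ge2$, there is a family with two parameters, quadratic data, $C=\Sym_+^{10s-3}$ and polyhedral $Q_0$, whose solution map has the following properties. Near $p=0$ it has nonempty compact values and is Hausdorff continuous. On no neighbourhood of $0$ is it H\"older continuous with an exponent greater than $2^{2-s^2}$.
\end{corollary}

\begin{proof}
For small $|t|$, the multiplier $\Lambda(t)$ of \eqref{eq:sdp} is unique and continuous. Indeed, write $W=W(\theta(t))$. The conditions $\Lambda\succeq0$ and $\langle\Lambda,Z(t)\rangle=0$ force
\[
\Lambda=\begin{pmatrix}W^\top\Gamma W&-W^\top\Gamma\\-\Gamma W&\Gamma\end{pmatrix}
\qquad\hbox{for some }\Gamma\in\Sym^{4s-2}.
\]
The relation $\Lambda-c\in L^\perp$ is then a square linear system for $\Gamma$. Its coefficients are continuous in $t$, and at $t=0$ it reads $\Gamma=I$.

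Take $p=(t,\sigma)$ and $x=\diag(\eta,Z,\Lambda)\succeq0$. Impose \eqref{eq:pd} with $\zeta=1$, together with
\[
\eta\le t^2,\qquad \sigma^2\eta\le t^2\psi(Z).
\]
The solutions have $Z=Z(t)$, $\Lambda=\Lambda(t)$ and $0\le\eta\le t^2\min\{1,\omega(t)/\sigma^2\}$, where the minimum is $1$ if $\sigma=0$. This upper bound is continuous, because $\omega(t)>0$ for $t\ne0$. It decreases by $3t^2/4$ when $\sigma$ passes from $\omega(t)^{1/2}$ to $2\omega(t)^{1/2}$. By \eqref{eq:omega}, a H\"older exponent $\alpha$ must satisfy $\alpha\,2^{s^2-1}\le2$.
\end{proof}

\subsection{The worst-case order}

\begin{theorem}[Order of an exact representation]\label{thm:main}
There are absolute constants $c_1,c_2>0$ with the following property. For every format with $m\ge n+6q+N(N+1)/2$,
\[
c_1\Phi\le\log\Ord(n,m,d,q,N)\le\log\rho\le c_2\Phi,
\]
where
\[
\Phi=n\log\Big(d\Big(1+\frac mn\Big)\Big)+q\log\Big(1+\frac mq\Big)+N^2 .
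\]
The middle term is understood to be zero if $q=0$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:exact} gives $\Ord\le\rho$. The hypothesis implies $n+a+m+3\kappa\le7m$. So the multinomial coefficient in \eqref{eq:rho} is at most $(21m/n)^n(21m/a)^a$. Since $n+q\le a\le5(n+q)$,
\[
a\log\frac{21m}a\le5n\log\frac{21m}n+5q\log\frac{21m}q .
\]
Together with $m\ge n$, $m\ge q$ and $\kappa\le N^2$, this gives $\log\rho\le c_2\Phi$.

For the lower bound, it is enough to bound each term of $\Phi$ by a constant multiple of $\log\Ord$. Since $(1+\lfloor m/n\rfloor)^2\ge1+m/n$, Example \ref{ex:lin} gives
\begin{equation}\label{eq:first}
\log\Ord\ge\tfrac12\,n\log\big(d(1+m/n)\big)\ge\tfrac12\log(1+m).
\end{equation}
This bounds the first term. It also bounds the second term when $q<8$, and the third when $N<10$.

If $q\ge8$, apply Proposition \ref{pro:soc} with $s=\lfloor q/8\rfloor$ and $r=\lfloor m/q\rfloor-4\ge2$. Then $1+8s(r+3)\le m$, $s\ge q/16$ and $r^3\ge r+6\ge1+m/q$. Hence
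\[
\log\Ord\ge s\log r\ge\tfrac1{48}\,q\log(1+m/q).
\]
If $N\ge10$, apply Theorem \ref{thm:sdp} with $s=\lfloor N/10\rfloor\ge N/20$. That family has at most $N(N+1)/2\le m$ unknowns, so $\log\Ord\ge(N/20)^2\log2$.
\end{proof}

\section{Applications to mathematical programming with ``split'' feasibility constraints}\label{sec:4}

Given $\vartheta:\Pb\times\X\to\R$, consider the problem
$$
\min\ \vartheta(p,x)\qquad\hbox{subject to}\qquad x\in\Sigma(p). \leqno(\MPSFC)
$$
In \cite[Section 4]{Uder26b}, an exact penalty and an upper subdifferential optimality condition are derived under qualification conditions. For the families considered here, both have counterparts that need none. Recall that $w^*$ belongs to the upper subdifferential $\widehat\partial^+\vartheta(\bar w)$ if
\[
\vartheta(w)\le\vartheta(\bar w)+\langle w^*,w-\bar w\rangle+o(|w-\bar w|).
\]

\begin{proposition}[Optimality conditions without qualification]\label{pro:opt}
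Let $(\SFP_p)$ have format $(n,m,d,q,N)$, and let $(\bar p,\bar x)$ be a local solution to $(\MPSFC)$.
\begin{itemize}
\item[(i)] One has $\langle w^*,(u,v)\rangle\ge0$ for all $w^*\in\widehat\partial^+\vartheta(\bar p,\bar x)$, $u\in\Pb$ and $v\in E_\rho(u)$.
\item[(ii)] If $\vartheta$ is Lipschitz near $(\bar p,\bar x)$, then this point is an unconstrained local minimizer of $\vartheta+\lambda\nu^{1/\rho}$ for all large $\lambda$.
\item[(iii)] For each family in Proposition \ref{pro:soc} or Theorem \ref{thm:sdp}, there is a Lipschitz $\vartheta$ for which the origin solves $(\MPSFC)$, but is not a local minimizer of $\vartheta+\lambda\nu^\alpha$ for any $\lambda>0$ and $\alpha>1/(\beta+1)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:exact}, there are feasible points $(\bar p,\bar x)+t_i(u_i,v_i)$ with $t_i\downarrow0$ and $(u_i,v_i)\to(u,v)$. Optimality gives $0\le t_i\langle w^*,(u_i,v_i)\rangle+o(t_i)$. Divide by $t_i$ and pass to the limit.

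(ii) Let $l$ be a local Lipschitz constant of $\vartheta$. For $w$ near $\bar w=(\bar p,\bar x)$, a nearest point $w'$ of the closed set $\gph\Sigma$ is also near $\bar w$. By \eqref{eq:erbo},
\[
\vartheta(\bar w)\le\vartheta(w')\le\vartheta(w)+lc\,\nu(w)^{1/\rho}.
\]

(iii) Choose $\epsilon>0$ such that $\Sigma(p)=\{0\}$ for $0<p<\epsilon$, and let
\[
\vartheta(p,x)=-\big(\min\{p,\ \epsilon-p,\ \zeta\}\big)_+ .
\]
This function vanishes on $\gph\Sigma$. At the points $(t,tx(t))$ of Lemma \ref{lem:emb}(ii), with $t>0$ small, it equals $-t$, while $\nu^\alpha=O(t^{\alpha(\beta+1)})=o(t)$.
\end{proof}

The constants in the proof of Theorem \ref{thm:sdp} do not depend on $s$. One may therefore fix the parameter and obtain a statement about a single semidefinite system.

Porkolab and Khachiyan \cite{PorKha97} consider systems of $k$ linear inequalities over $\Sym^N_+$, with integer coefficients of bit length $l$. They prove that a feasible system has a solution $X$ with $\log|X|\le l\,N^{O(\min\{k,N^2\})}$. Khachiyan's classical example of repeated squaring, discussed in \cite{PatTou24}, forces $\log|X|\ge2^{\Omega(N)}$. This lower bound can be raised to $2^{\Omega(N^2)}$.

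\begin{corollary}[Size of solutions of semidefinite systems]
For every $N\ge10$, there is a system of at most $N^2$ linear equations in the entries of $X\in\Sym^N_+$, with integer coefficients and right-hand sides of absolute value at most $16N$, which is feasible and all of whose solutions satisfy
\[
|X|\ge2^{2^{\lfloor N/10\rfloor^2}}.
\]
\end{corollary}

\begin{proof}
Let $s=\lfloor N/10\rfloor$. Choose three disjoint diagonal blocks $Z$, $\Lambda$, $X'$ of $X$, of sizes $5s-2$, $5s-2$ and $2$. Impose the system \eqref{eq:pd} of program \eqref{eq:sdp}, with $\zeta=1$ and $t=1/16$. Impose also $X'_{11}=\psi(Z)$ and $X'_{12}=1$.

The first relation in \eqref{eq:pd} sets each entry of $Z$ outside its block $Y$ equal to $0$, $1$, $1/16$ or an entry of $Y$. The second is tested on a basis of $L$ consisting of matrices with entries in $\{0,1\}$. The third has constant term $4s-2$. Multiplying by $16$ where necessary gives integer data within the stated bound. The number of equations is $\dim\Sym^{5s-2}+3\le N^2$.

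By \eqref{eq:kkt}, the equations for $(Z,\Lambda)$ are solvable, and they force $X'_{11}=\omega(1/16)$. By \eqref{eq:omega},
\[
0<\omega(1/16)\le8^{-2^{s^2}}.
\]
The block $X'$ is positive semidefinite exactly when $X'_{22}\ge1/\omega(1/16)$. Hence a block diagonal solution exists, and every solution satisfies the estimate.
\end{proof}

\section{Conclusions}

For finite-dimensional ``split'' feasibility problems with polynomial data and linear, quadratic or semidefinite constraints, the contingent derivative of the solution map has an exact representation at every point of its graph. No qualification condition is needed, but higher derivatives of the data are. Theorem \ref{thm:main} determines the logarithm of their number in the worst case, up to absolute constant factors, provided that $m\ge n+6q+N(N+1)/2$. Linearity in the unknown keeps this number polynomial in the dimension when $n$, $q$ and $N$ are fixed. Convexity, however, does not preserve the exponents known for a fixed operator, even along an affine line of operators.

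The constants $c_1$ and $c_2$ obtained here are far apart, and the exact worst-case order remains undetermined. The results do not cover infinite-dimensional spaces or arbitrary closed convex sets.

\end{document}
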